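\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Exact conditions for posterior propriety for generalized linear mixed models with correlated random effects and heavy-tailed links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian generalized linear mixed models (GLMMs) are often fitted with a flat prior on the fixed effects, and the posterior may then fail to exist. Rao and Roy gave sufficient conditions for its propriety when the random effects have scalar variances and the link distribution has enough moments. We give a condition that is both necessary and sufficient and has neither restriction. It allows arbitrary design matrices, any number of unstructured covariance matrices with proper or improper Wishart-type priors, and links with light or power tails. The condition compares the dimension of a family of polynomial paths with the rate at which the posterior decays along them. Straight lines suffice for variance component models, and for random coefficient models at almost every value of the covariates, which gives explicit criteria in both cases. No fixed degree suffices in general. We also weaken the moment condition of Rao and Roy for arbitrary links, and show that deciding propriety is coNP-complete already in their model. Examples illustrate the results.
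\end{abstract}

\noindent{\it Keywords: Bayesian GLMMs, Cauchit link, Improper prior, Random slopes, Separation, Wishart prior}

\section{Introduction}

Generalized linear mixed models (GLMMs) describe dependent binary and count responses by adding Gaussian random effects to a linear predictor. The effects that belong to one subject, such as an intercept and a slope, are commonly given an unstructured covariance matrix. For protection against outliers, the logit or probit link is sometimes replaced by a Student $t$ or Cauchy link.

Default Bayesian analyses of these models use improper priors, and the output of a sampler need not reveal that the posterior is improper (Hobert and Casella, 1996). Propriety therefore has to be settled mathematically.

To describe earlier work, let $X$ and $Z$ be the design matrices of the fixed effects $\beta\in\R^p$ and of the random effects $u$. Rao and Roy (2023) consider binomial data with inverse link $F$, a flat prior on $\beta$, and priors $\tau_j^{a_j-1}e^{-b_j\tau_j}$ on scalar precisions. Their Theorem 1 gives propriety under three assumptions:
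\begin{itemize}
\item[(R1)] $X$ has full column rank and does not separate the data;
\item[(R2)] $a_j>p/2$ and $b_j>0$ for all $j$;
\item[(R3)] $\E|\delta|^p<\infty$, where $\delta\sim F$.
\end{itemize}
They also treat Poisson data and power priors, and they give necessary conditions that leave a gap to the sufficient ones. Assumption (R3) rules out the Cauchy link for every $p$. The results of Chen, Shao and Xu (2002, Theorem 4.2) and Wang and Roy (2018) for binary data also need moments of order at least $p$.

Exact conditions are known for a Bernoulli model with known $\beta$ and one variance component (Natarajan and McCulloch, 1995), and for a beta-binomial model (Tak and Morris, 2017). For general covariance matrices, Natarajan and Kass (2000) give conditions that involve the finiteness of further integrals. Chen, Shao and Xu (2002) and Michalak and Morris (2016) give sufficient conditions under rank assumptions or bounds on the likelihood. The closest recent work is by Karaku\c{s} and Ey\"upo\u{g}lu (2026). For binary regression with light-tailed links and proper independent priors, they determine which posterior moments exist by comparing prior exponents with the dimensions of sections of the separation cone. Such power counting goes back to Weinberg (1960).

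We characterize propriety when the random effects may be correlated and the link may be heavy-tailed. In this generality, counting the dimensions of cones can give the wrong answer, because infinite posterior mass can escape along curves. We count the dimensions of families of polynomial paths instead. This idea is borrowed from Musta\c{t}\u{a} (2002), who expressed the integrability exponent of a complex singularity through the dimensions of jet schemes; see Jaudon (2026) for a local real version. We prove the version needed here, which concerns behavior at infinity and allows inequalities and several exponents. We then evaluate the resulting criterion for two standard classes of models.

Section 2 contains the general criterion and its explicit forms. Section 3 weakens (R3) for arbitrary links, and Section 4 concerns computational complexity. Examples are in Section 5, and Section 6 lists what remains open. The theorems are proved in the Appendix.

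\section{Necessary and sufficient conditions for posterior propriety for GLMMs}

Suppose there are $r$ random effect terms. Term $j$ has $q_j$ levels and $d_j$ effects per level, collected in a $q_j\times d_j$ matrix $U_j$. Given the precision matrices $T_j$, all rows are independent, and those of $U_j$ are $N(0,T_j^{-1})$. Let $u$ list the entries of all the $U_j$, and put
\[
w=(\beta,u)\in\R^N,\qquad \eta_i=x_i^\top\beta+z_i^\top u,\quad i=1,\dots,n.
\]
The rows $x_i^\top$ of $X$ and $z_i^\top$ of $Z$ are arbitrary. Given $w$, the responses are independent with probability functions $p(y_i\mid\eta_i)$. We take $\pi(\beta)\propto1$ and, independently,
\begin{equation}\label{prior}
\pi(T_j)\propto(\det T_j)^{a_j-(d_j+1)/2}\exp\{-\tr(B_jT_j)\},
\end{equation}
where $a_j\in\R$ and $B_j$ is positive definite or zero. For $d_j=1$ this is the prior of Rao and Roy (2023), with $B_j=b_j$. The flat prior on the covariance matrix corresponds to $B_j=0$ and $2a_j=-(d_j+1)$. Write $\nu_j=2a_j+q_j$. The posterior is proper when
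\[
c(y)=\iint\prod_{i=1}^np(y_i\mid\eta_i)\prod_{j=1}^r(\det T_j)^{(\nu_j-d_j-1)/2}
e^{-\tr\{(B_j+U_j^\top U_j/2)T_j\}}\,dT\,dw<\infty .
\]

Say that a function has \emph{index} $\kappa\in[0,\infty)$ if it lies between two positive multiples of $t^{-\kappa}$ for large $t$. It has index $\infty$ if it is $O(t^{-\kappa})$ for every $\kappa$. Throughout this section we assume the following.
\begin{itemize}
\item[(T)] Each function $\eta\mapsto p(y_i\mid\eta)$ is bounded, and is bounded away from zero on compact sets. The functions $t\mapsto p(y_i\mid\pm t)$ have indices $\kappa_i^\pm\in[0,\infty]$.
\end{itemize}
We use the convention $0\cdot\infty=0$. For $Y_i\sim\mathrm{Binomial}(m_i,F(\eta_i))$, suppose that $0<F<1$ and that $1-F(t)$ and $F(-t)$ have indices $\alpha_+$ and $\alpha_-$. Then (T) holds with
\[
\kappa_i^+=(m_i-y_i)\alpha_+,\qquad \kappa_i^-=y_i\alpha_- .
\]
The logit, probit and complementary log-log links have $\alpha_\pm=\infty$. The Student link with $\alpha$ degrees of freedom has $\alpha_\pm=\alpha$. For Poisson data with the log link, $\kappa_i^+=\infty$, while $\kappa_i^-$ is $0$ if $y_i=0$ and $\infty$ otherwise.

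\subsection{Conditions for posterior propriety for arbitrary designs}

A \emph{path} of degree at most $M$ is a polynomial $w(t)=w_1t+\dots+w_Mt^M$ with $w_l\in\R^N$. These paths form a space $\W_M=\R^{MN}$. Along a path, $\eta_i(t)$ and $U_j(t)$ are polynomials. Let $\mu_j(w)$ be the largest degree of a minor of $U_j(t)$, of any size, with $\mu_j(w)=0$ if $U_j\equiv0$. The \emph{cost} of the path is
\begin{equation}\label{cost}
\gamma(w)=\sum_{i:\,\eta_i(t)\to+\infty}\kappa_i^+\deg\eta_i+\sum_{i:\,\eta_i(t)\to-\infty}\kappa_i^-\deg\eta_i+\sum_{j=1}^r\nu_j\,\mu_j(w).
\end{equation}
On $\W_M$ the cost takes finitely many values. Its level sets are semialgebraic, that is, described by finitely many polynomial equations and inequalities, so each has a dimension. With $\dim\emptyset=-\infty$, consider the condition
\[
(\mathrm C_M)\qquad\quad \dim\{w\in\W_M\setminus\{0\}:\gamma(w)\le s\}<s\quad\text{for every real }s\ge0 .
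\]
For $M=1$ a path is just a vector $w\in\R^N$, and its cost is
\[
\sum_{\eta_i>0}\kappa_i^++\sum_{\eta_i<0}\kappa_i^-+\sum_j\nu_j\rank U_j .
\]

\begin{theorem}\label{main}
The posterior is proper if and only if the following conditions hold:
\begin{enumerate}
\item for each $j$, we have $2a_j+q_j>d_j-1$, and also $2a_j<1-d_j$ if $B_j=0$;
\item $(\mathrm C_M)$ holds for every $M\ge1$.
\end{enumerate}
Moreover, there is an integer $M_0$, depending only on $X$, $Z$ and the sizes $(q_j,d_j)$, such that condition 2 may be replaced by $(\mathrm C_{M_0})$.
\end{theorem}

\begin{remark}
No rank, overlap or moment assumption is made, and the terms may be crossed or nested. Some $B_j$ may vanish while others do not, a case that Rao and Roy (2023) raise in their discussion. For given data, the theorem describes propriety by finitely many strict linear inequalities in the $a_j$ and the finite tail indices.
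\end{remark}

\begin{remark}
Paths of higher degree cannot be avoided. For every $M$, Section \ref{excurve} gives a logistic model with a proper Wishart prior that satisfies $(\mathrm C_M)$ and has an improper posterior.
\end{remark}

\subsection{Conditions for posterior propriety for variance component models}

For $S^+,S^-\subseteq\{1,\dots,n\}$ and $R\subseteq\{1,\dots,r\}$, define the polyhedral cone
\[
K(S^+,S^-,R)=\{w:\ \eta_i\le0\text{ for }i\notin S^+,\ \ \eta_i\ge0\text{ for }i\notin S^-,\ \ U_j=0\text{ for }j\notin R\}.
\]
Its dimension can be found by linear programming.

\begin{theorem}\label{vc}
Let $d_j=1$ for all $j$. The posterior is proper if and only if the following conditions hold:
\begin{enumerate}
\item for each $j$, we have $2a_j+q_j>0$, and also $a_j<0$ if $b_j=0$;
\item whenever $K(S^+,S^-,R)\ne\{0\}$,
\[
\dim K(S^+,S^-,R)<\sum_{i\in S^+}\kappa_i^++\sum_{i\in S^-}\kappa_i^-+\sum_{j\in R}(2a_j+q_j).
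\]
\end{enumerate}
\end{theorem}

\begin{remark}
For light-tailed links only sections of the separation cone matter. The count is then of the same kind as in Karaku\c{s} and Ey\"upo\u{g}lu (2026), and we claim no novelty for that case. With power tails, directions that misclassify observations enter as well. Under a Student link with $\alpha$ degrees of freedom, each misclassified trial costs $\alpha$.
\end{remark}

\subsection{Conditions for posterior propriety for random coefficient models}

Now let $r=1$ and drop the subscript $j$. Observation $i$ belongs to cluster $g(i)\in\{1,\dots,q\}$, and the first $d\le p$ coefficients vary between clusters. Identify $\R^d$ with $\R^d\times\{0\}\subseteq\R^p$, and let $u_g$ be the $g$th row of $U$. The model is
\begin{equation}\label{rc}
\eta_i=x_i^\top\theta_{g(i)},\qquad\theta_g=\beta+u_g .
\end{equation}
Put $\lambda_i=\min(1,\kappa_i^+,\kappa_i^-)$. For $\theta\ne0$, let $\rho_i(\theta)$ equal $\kappa_i^+$, $\kappa_i^-$ or $\lambda_i$ according as $x_i^\top\theta$ is positive, negative or zero. For a cone $H\ne\{0\}$ in $\R^p$, let
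\[
P_g(H)=\min_{\theta\in H\setminus\{0\}}\ \sum_{i:\,g(i)=g}\rho_i(\theta).
\]

\begin{theorem}\label{rcthm}
In model \eqref{rc}, fix the responses, the clusters, the link and the prior. For Lebesgue almost every $(x_1,\dots,x_n)$, the posterior is proper if and only if the following conditions hold:
\begin{enumerate}
\item $2a+q>d-1$, and also $2a<1-d$ if $B=0$;
\item for $1\le k\le d$ and every $k$-dimensional subspace $V\subseteq\R^d$,
\[
2ak+\sum_{g=1}^q\min\{k,P_g(V)\}>k(d-k)+k;
\]
\item for $0\le k\le d$, every $k$-dimensional subspace $V\subseteq\R^d$ and every $b\in\R^p\setminus V$,
\[
2ak+\sum_{g=1}^qP_g\big(V+[0,\infty)b\big)>k(d-k)+p .
\]
\end{enumerate}
If the first coordinate of each $x_i$ is fixed at $1$, the same holds for almost every value of the other coordinates. For binary responses, conditions 1--3 are sufficient for every design.
\end{theorem}

Thus the criterion is exact with probability one whenever the covariates have a joint density.

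\subsubsection{Conditions for posterior propriety for binary data}

For binary data, say that $\theta\ne0$ \emph{separates} cluster $g$ if $(2y_i-1)x_i^\top\theta\ge0$ for all $i$ in that cluster. For a subspace $V$, count the clusters that are separated by some vector of $V$, where the vector may depend on the cluster. Let $N_k$ be the largest such count over the $k$-dimensional subspaces of $\R^d$.

\begin{corollary}\label{bin}
Consider model \eqref{rc} with binary responses and the logit, probit or complementary log-log link. Suppose that at least one cluster is separated by no vector of $\R^p$. The following conditions are sufficient for propriety for every design, and necessary for almost every design:
\begin{enumerate}
\item $B$ is positive definite, or $2a<1-d$;
\item $q-N_k+2a>d-k+1$ for $k=1,\dots,d$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $P_g(H)$ is $0$ if some vector of $H$ separates cluster $g$, and $\infty$ otherwise. So condition 3 of Theorem \ref{rcthm} holds automatically. Its condition 2, divided by $k$, is the stated inequality, and the case $k=1$ implies $2a+q>d-1$.
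\end{proof}

\section{Sufficient conditions for posterior propriety for arbitrary links}

In this section the data are binomial and $F$ is any distribution function, so (T) is not assumed. Let
\[
h=\min_{\beta\ne0}\sum_{i=1}^n\big\{(m_i-y_i)\,\mathrm I(x_i^\top\beta>0)+y_i\,\mathrm I(x_i^\top\beta<0)\big\}
\]
be the least number of trials misclassified by a nonzero $\beta$. This measure of overlap is due to Christmann and Rousseeuw (2001). Assumption (R1) says exactly that $h\ge1$.

\begin{theorem}\label{anylink}
The posterior is proper if the following conditions hold:
\begin{enumerate}
\item $h\ge1$;
\item $B_j$ is positive definite and $2a_j>p+d_j-1$ for each $j$;
\item $\int_0^\infty t^{p-1}\Pr(|\delta|\ge t)^h\,dt<\infty$, where $\delta\sim F$.
\end{enumerate}
Condition 3 holds if $\E|\delta|^{p/h}<\infty$.
\end{theorem}

\begin{remark}
For $d_j=1$ this contains Theorem 1 of Rao and Roy (2023), with $p$ moments replaced by $p/h$. The exponent is sharp. Take binary data with $n\ge p$ in which any $p$ rows of $X$ are linearly independent, and a Student link with $\alpha$ degrees of freedom. A minimizing $\beta$ can then be perturbed into an open set on which exactly $h$ trials are misclassified. Taking $u=0$ in $(\mathrm C_1)$ shows that $\alpha h>p$ is necessary. Under condition 2 it is also sufficient.
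\end{remark}

\section{The complexity of verifying posterior propriety}

Assumption (R1) can be checked by linear programming. Unless $\mathrm P=\mathrm{NP}$, no exact criterion is as easy to check.

\begin{theorem}\label{hard}
For binary data, integer design matrices and $d_j=q_j=1$, deciding posterior propriety is coNP-complete in each of the following cases:
\begin{enumerate}
\item the link is Cauchy, $r=1$, $Z$ is a column of ones, $a_1=p$ and $b_1=1$;
\item the link is logit or probit, $a_j=1/2$ and $b_j=1$ for all $j$, and $r$ is part of the input.
\end{enumerate}
\end{theorem}

\section{Examples}

\subsection{An example involving a one-way model with a Student link}

The binomial example in Section 5.1 of Rao and Roy (2023) has an intercept, a covariate with values $(2.9,1.7,2.6,3.1,3.8,4.2)$, and
\[
y=(0,4,2,4,3,5),\qquad m=(3,4,5,4,3,5).
\]
The first three observations share one random intercept, and the last three share another. Take a Student link with $\alpha$ degrees of freedom. By Theorem \ref{vc}, only straight lines matter. The cost of $w\in\R^4$ is $\alpha$ times the number of misclassified trials, plus $2a+2$ if $u\ne0$.

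First let $u=0$. A regression line that is positive at both $2.6$ and $2.9$ misclassifies all six failures. Any other nonzero line either is decreasing and misclassifies the last twelve successes, or is nondecreasing and misclassifies at least six trials of the first group. So $h=6$. This value is attained on an open subset of $\R^2$, which gives the requirement $6\alpha>2$.

Now let $u\ne0$. The vectors that misclassify nothing have $\eta_3=0$ and form a set of dimension $3$, which gives $2a+2>3$. On an open subset of $\R^4$ the third observation forces at least two misclassified trials, and two is attained. This gives $2a+2+2\alpha>4$. Hence the posterior is proper if and only if
\[
b>0,\qquad a>1/2,\qquad\alpha>1/3,\qquad a+\alpha>1 .
\]
In comparison, (R2) and (R3) require $a>1$ and $\alpha>2$.

\subsection{An example involving correlated random intercepts and slopes}

Consider binary logistic regression on one continuously distributed covariate, with a random intercept and slope and a flat prior on their covariance matrix. Then $p=d=2$, $B=0$ and $2a=-3$. Here $N_2$ is the number of clusters whose successes and failures can be split by a threshold on the covariate. The number $N_1$ is the largest number of clusters split by one common threshold, in either orientation.

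If $N_2=q$, condition 2 of Theorem \ref{rcthm} fails. Otherwise Corollary \ref{bin} applies. So, almost surely, the posterior is proper if and only if
\[
q-N_2\ge5\qquad\text{and}\qquad q-N_1\ge6 .
\]
Six unseparated clusters are always enough, and four never are. With five, the posterior is proper exactly when there are separated clusters and no threshold is common to all of them.

\subsection{An example requiring paths of high degree}\label{excurve}

Under the logit link, a success with predictor $\eta$ forces $\eta(t)\ge0$ for large $t$ along every path of finite cost. A success and a failure with the same predictor force $\eta\equiv0$. So the design can impose any homogeneous linear equations and inequalities on such paths.

Fix $k\ge2$, and let $r=1$, $q=d=k$, $B=I$ and $L=k^2$. Take fixed effects $\beta_1,\beta_2$ and $\xi_l,\xi_l'$ for $1\le l<L$. Impose
\[
U=\beta_1I+\beta_2S,\qquad|\xi_l|\le\beta_1,\qquad|\xi_l'|\le\beta_2,
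\]
where $S$ has ones on the superdiagonal and zeros elsewhere. The paths of finite cost with $\deg\beta_1=e_1$ and $\deg\beta_2=e_2$ form a set of dimension $L(e_1+e_2)$; here the zero polynomial has degree $0$. Since $\det U=\beta_1^k$ and one minor of size $k-1$ equals $\beta_2^{k-1}$, their cost is $\nu\max\{ke_1,(k-1)e_2\}$. For $(e_1,e_2)\neq(0,0)$,
\[
\frac{e_1+e_2}{\max\{ke_1,(k-1)e_2\}}\le\frac1k+\frac1{k-1},
\]
with equality exactly when $ke_1=(k-1)e_2$, which forces $e_2\ge k$. By Theorem \ref{main}, the posterior is proper if and only if
\[
2a>k+1+\frac1{k-1}.
\]
At equality the Wishart prior is proper and $(\mathrm C_{k-1})$ holds, yet the posterior is improper.

\section{Discussion}

Theorem \ref{main} closes the gap between necessary and sufficient conditions for the priors \eqref{prior} and all likelihoods satisfying (T). Some questions remain. We have no explicit bound on $M_0$, and Section \ref{excurve} shows that any bound must grow with the size of the model. The explicit criterion of Theorem \ref{rcthm} is not claimed to be exact for special designs, such as those with common visit times or cluster-level covariates; for these one has to use Theorem \ref{main}. For links whose tails have no index, we have only the sufficient conditions of Theorem \ref{anylink}. Priors that treat scales and correlations separately are not covered.

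\section*{Appendix: Proofs of theoretical results}

Below, $C$ denotes a finite positive constant that may change from line to line. We write $f\asymp g$ if $g/C\le f\le Cg$, and $a\vee b=\max(a,b)$. Sets defined from semialgebraic sets by quantifiers are semialgebraic. We also use the following facts (van den Dries, 1998, Chapters 2--4).
\begin{itemize}
\item[(S1)] For any ordering of the coordinates, a semialgebraic set of dimension $D$ contains a cell on which $D$ \emph{free} coordinates range over an open subset of $\R^D$, and every other coordinate is a function of the coordinates before it. The set is not a countable union of semialgebraic sets of smaller dimension.
\item[(S2)] A semialgebraic map does not increase dimension. If its fibers have dimension at most $e$, it lowers dimension by at most $e$.
\item[(S3)] If $Y\ne\emptyset$ is semialgebraic, then $\dim(\overline Y\setminus Y)<\dim Y$.
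\end{itemize}

Call $f:\R^N\to[1,\infty)$ \emph{admissible} if it is built from finitely many polynomials by maxima and minima, and $f(w+v)\le Cf(w)$ for all $w$ and all $\|v\|\le1$. Along a path, $f(w(t))$ equals a polynomial for large $t$. We denote its degree by $\deg_wf$.

The functions $1\vee(\pm\eta_i)$ are admissible. Let $\Delta(U)$ be the maximum of $1$ and the absolute values of all minors of $U$. It is admissible, because a minor of $U+V$ is a sum of products of minors of $U$ and of $V$, empty minors included. By the Cauchy--Binet formula,
\[
\Delta(U)\asymp\det(I+U^\top U)^{1/2}\asymp\prod_l(1\vee\sigma_l),
\]
where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $U$. The cost \eqref{cost} equals $\sum_e\kappa_e\deg_wf_e$, where the pairs $(f_e,\kappa_e)$ are
\begin{equation}\label{family}
(1\vee\eta_i,\ \kappa_i^+),\qquad(1\vee(-\eta_i),\ \kappa_i^-),\qquad(\Delta(U_j),\ \nu_j).
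\end{equation}

\begin{lemma}\label{reduce}
If condition 1 of Theorem \ref{main} fails, then $c(y)=\infty$. If it holds, then
\[
\frac1C\int\prod_ip(y_i\mid\eta_i)\prod_j\Delta(U_j)^{-\nu_j}\,dw\ \le\ c(y)\ \le\ C\int\prod_iG_i(\eta_i)\prod_j\Delta(U_j)^{-\nu_j}\,dw .
\]
Here $G_i(\eta)=(1\vee\eta)^{-\kappa_i^+}(1\vee(-\eta))^{-\kappa_i^-}$, with each infinite index replaced by any finite nonnegative number.
\end{lemma}

\begin{proof}
The integral over $T_j$ is finite exactly when $\nu_j>d_j-1$ and $B_j+U_j^\top U_j/2$ is nonsingular. It is then a constant multiple of
\[
H_j(U_j)=\det(B_j+U_j^\top U_j/2)^{-\nu_j/2}.
\]
Suppose $B_j=0$. Finiteness of $c(y)$ then requires $q_j\ge d_j$. The quantity $\det(U_j^\top U_j)^{1/2}$ is the product, over the columns, of the distance from a column to the span of the earlier columns. The likelihood is bounded below near $w=0$. Integrating over the last column near $0$ therefore shows that $\nu_j<q_j-d_j+1$ is necessary. This is the inequality $2a_j<1-d_j$, and the first claim follows.

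Now assume condition 1. The lower bound follows from $H_j\ge\Delta^{-\nu_j}/C$. For the upper bound we first show that, with the Frobenius norm,
\begin{equation}\label{avg}
\int_{\|V\|\le1}H_j(U+V)\,dV\le C\Delta(U)^{-\nu_j}.
\end{equation}
This is clear if $B_j$ is positive definite. Let $B_j=0$, so that condition 1 gives $q_j\ge d_j$. By orthogonal invariance we may take $U$ diagonal, with entries $\sigma_1\ge\dots\ge\sigma_{d_j}$. Let $k$ of these be at least $2$. The first $k$ columns of $U+V$ have Gram determinant at least $\prod_{l\le k}(\sigma_l/2)^2$. Integrate out the remaining columns one at a time, starting with the last. At each step we integrate over a unit ball the power $-\nu_j$ of the distance to a subspace of codimension at least $q_j-d_j+1>\nu_j$. These integrals are uniformly bounded, which proves \eqref{avg}.

By (T), $p(y_i\mid\eta)\le CG_i(\eta)$. In the integral $\int\prod_iG_i\prod_jH_j\,dw$, translate each $U_j$ by $V_j$ and average over $\|V_j\|\le1$. The translation changes each $G_i$ by a bounded factor, so \eqref{avg} gives the upper bound.
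\end{proof}

\begin{lemma}\label{paths}
Let $(f_e)$ be a finite family of admissible functions.
\begin{enumerate}
\item[(a)] Let $P\subseteq\W_M\setminus\{0\}$ be a nonempty semialgebraic set of dimension $D$, on which $\deg_wf_e=k_e$ for all $e$. Then, for some $C$ and all large $t$, the set
\[
\{v\in\R^N:\ \|v\|\ge t/C,\ \ f_e(v)\le Ct^{k_e}\text{ for all }e\}
\]
has volume at least $t^D/C$.
\item[(b)] There is an $M_0$, depending only on the $f_e$, with the following property. Let $\kappa_e\in[0,\infty]$, and suppose that the cost $\sum_e\kappa_e\deg_wf_e$ satisfies $(\mathrm C_{M_0})$. Then $\int\prod_ef_e^{-\kappa_e}<\infty$ once the infinite $\kappa_e$ are replaced by sufficiently large finite numbers.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a positive integer $L$, let $P_L$ consist of the paths in $P$ whose coefficients are bounded by $L$ and which satisfy $\|w(t)\|\ge t/L$ and $f_e(w(t))\le Lt^{k_e}$ for all $e$ and all $t\ge L$. These sets are semialgebraic and their union is $P$. By (S1), some $P_L$ has dimension $D$.

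Order the coordinates so that those of $w_M$ come first, then those of $w_{M-1}$, and so on. Take a cell of $P_L$ as in (S1). In a fixed cube of its free coordinates, place a grid of spacing $(2LM+2)/t$. This gives at least $t^D/C$ paths. The first coordinate in which two of them, $w$ and $w'$, differ must be free. If it belongs to $w_l$, then all higher coefficients agree, and
\[
\|w(t)-w'(t)\|\ge(2LM+2)t^{l-1}-2L\sum_{1\le l'<l}t^{l'}\ge2 .
\]
So the open unit balls around the points $w(t)$ are disjoint. By admissibility they lie in the stated set, for a suitable $C$.

(b) \emph{Step 1: monomial charts.} We use Hironaka's (1964) theorem in the following form (Watanabe, 2009, Chapter 2). Take finitely many real analytic functions near a point of $\R^N$, none identically zero. There is a proper analytic map from a manifold onto a neighborhood of the point, which is an isomorphism off their zero sets. Each point of the manifold is the origin of local coordinates in which each function, and the Jacobian determinant, is a monomial times a \emph{unit}, meaning a nowhere vanishing analytic function.

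The part of $\{\|v\|_\infty\ge1\}$ on which the first coordinate has the largest modulus is parametrized by $v=(1,z_2,\dots,z_N)/z_1$, with $z\in[-1,1]^N$ and $z_1\ne0$. The Jacobian has modulus $|z_1|^{-N-1}$, and a polynomial in $v$ becomes a polynomial in $z$ divided by a power of $z_1$. The other parts are treated in the same way. Apply the theorem to $z_1$, to the numerators of the nonzero polynomials that define the $f_e$, and to the numerators of their nonzero pairwise differences.

By compactness and properness, finitely many small coordinate cubes suffice. Split them into orthants and rescale. Then $\{\|v\|_\infty\ge1\}$ is covered, up to a null set, by finitely many images $\phi((0,1)^N)$, where
\[
\phi(s)=\psi(s)\prod_is_i^{-M_i},\qquad
\det D\phi(s)=\text{unit}\cdot\prod_is_i^{-A_i-1},\qquad
f_e(\phi(s))=\text{unit}\cdot\prod_is_i^{-k_{ei}} .
\]
Here the vector $\psi$ and the units are analytic and nonzero on a neighborhood of $[0,1]^N$, the exponents are integers, and $M_i\ge0$. The last formula holds because the pairwise differences have constant sign on $(0,1)^N$, so that $f_e$ agrees there with a single polynomial. Also $k_{ei}\ge0$, since $f_e\ge1$.

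Let $M_0$ be the largest $M_i$ over all charts. For finite exponents, a change of variables shows that the integral converges if
\begin{equation}\label{ineq}
\sum_e\kappa_ek_{ei}>A_i\qquad\text{for every chart and every }i.
\end{equation}
These are finitely many inequalities. If they hold with some $\kappa_e=\infty$, they also hold for large finite replacements. So it is enough to deduce \eqref{ineq} from $(\mathrm C_{M_0})$. If $M_i=0$, then $\phi$ is analytic across the interior of the face $s_i=0$. In that case $A_i\le-1$ and \eqref{ineq} holds.

\emph{Step 2: paths from a chart.} Suppose, say, that $i=1$ and $M=M_1\ge1$. We construct a set of nonzero paths in $\W_M$, of dimension at least $A_1$, with $\deg_wf_e=k_{e1}$ for all $e$. The calculation is an infinitesimal form of the change of variables of Denef and Loeser (1999).

Fix $v^0\in(0,1)^{N-1}$. The map $\Psi(z,\sigma,v)=z^M\phi(z\sigma,v)$ extends to a nonvanishing analytic map near $(0,1,v^0)$. Let $J(z)$ be its Jacobian matrix with respect to $(\sigma,v)$ at $(z,1,v^0)$. Then
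\[
\det J(z)=z^{MN+1}\det D\phi(z,v^0)
\]
vanishes at $0$ to order $MN-A_1$. For an $\R^N$-valued polynomial $\zeta(z)=(\sigma(z),v(z))$ of degree less than $M$, with $\zeta(0)$ near $(1,v^0)$, expand
\[
\Psi(z,\zeta(z))=w_M+w_{M-1}z+\dots+w_1z^{M-1}+O(z^M).
\]
This defines a path $w$ with $w_M\ne0$, and $w(1/z)=\phi(z\sigma(z),v(z))+O(1)$ as $z\downarrow0$. By admissibility, $\deg_wf_e=k_{e1}$.

The map $\zeta\mapsto w$ is analytic. Its derivative at the constant polynomial $(1,v^0)$ is multiplication by $J(z)$ on $(\R[[z]]/(z^M))^N$, a space of dimension $MN$. The cokernel is a quotient of $\R[[z]]^N/J\,\R[[z]]^N$, which has dimension $MN-A_1$ by the Smith normal form. So the derivative has rank at least $A_1$, and the image contains a submanifold of dimension $\max(A_1,0)$. All these paths have cost $\sum_e\kappa_ek_{e1}$. If this cost is infinite, \eqref{ineq} is trivial. Otherwise it follows from $(\mathrm C_{M_0})$.
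\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{reduce} we may assume condition 1. Take $M_0$ from Lemma \ref{paths}(b) for the functions in \eqref{family}, which depend only on $X$, $Z$ and the sizes. If $(\mathrm C_{M_0})$ holds, that lemma and the upper bound in Lemma \ref{reduce} give $c(y)<\infty$.

Conversely, suppose that $(\mathrm C_M)$ fails for some $M$. Split the offending set according to the degrees $k_e=\deg_wf_e$. One of the parts is nonempty and has dimension $D\ge\gamma=\sum_e\kappa_ek_e$. In particular, $k_e=0$ whenever $\kappa_e=\infty$. On the set in Lemma \ref{paths}(a), each $\eta_i$ is therefore bounded, uniformly in $t$, on any side where its index is infinite. By (T), the integrand of the lower bound in Lemma \ref{reduce} is at least $t^{-\gamma}/C$ on that set. Its integral over $\{\|w\|\ge t/C\}$ is thus at least a constant times $t^{D-\gamma}$. This does not tend to zero as $t\to\infty$, so $c(y)=\infty$.
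\end{proof}

\begin{lemma}\label{levels}
Let $K_1,\dots,K_M\subseteq\R^N$ be nonempty and semialgebraic. The set of $w\in\W_M$ such that
\begin{equation}\label{near}
\liminf_{t\to\infty}t^{-l}\dist(w(t),K_l)=0
\end{equation}
for $l=1,\dots,M$ is semialgebraic and has dimension at most $\sum_l\dim K_l$.
\end{lemma}

\begin{proof}
The set is defined by quantifiers, so it is semialgebraic. Fix $w_M,\dots,w_{l+1}$. The set
\[
Y=\Big\{(z,v):\ z>0,\ \ z^{-l}v+\sum_{l'>l}z^{-l'}w_{l'}\in K_l\Big\}
\]
is in semialgebraic bijection with $(0,\infty)\times K_l$. By \eqref{near}, $(0,w_l)\in\overline Y\setminus Y$. By (S3), the possible values of $w_l$ therefore form a set of dimension at most $\dim K_l$. Now apply (S2) for $l=M,\dots,1$.
\end{proof}

We shall use Lemma \ref{levels} as follows. Suppose that for every nonzero $w\in\W_M$ we can choose $K_1,\dots,K_M$ from a fixed finite list, so that \eqref{near} holds and $\sum_l\dim K_l$ is less than the cost of $w$. Then the nonzero paths of cost at most $s$ are covered by finitely many sets of dimension less than $s$, and $(\mathrm C_M)$ holds. For $l>\deg w$ we always take $K_l=\{0\}$.

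\begin{proof}[Proof of Theorem \ref{vc}]
Condition 1 is that of Theorem \ref{main}, so assume it. The cost of each vector in $K(S^+,S^-,R)$ is at most the right side of condition 2. Hence $(\mathrm C_1)$ implies condition 2.

Conversely, assume condition 2 and let $w$ be a nonzero path. For $1\le l\le\deg w$, put
\[
S_l^\pm=\{i:\ \eta_i(t)\to\pm\infty,\ \deg\eta_i\ge l\},\qquad R_l=\{j:\ \mu_j(w)\ge l\},
\]
and $K_l=K(S_l^+,S_l^-,R_l)$. Since $d_j=1$, the number $\mu_j(w)$ is the degree of $U_j(t)$. Deleting the terms of degree less than $l$ either annihilates a polynomial or preserves its leading term. So the nonzero vector $\sum_{l'\ge l}w_{l'}t^{l'}$ lies in $K_l$ for large $t$. Thus $K_l\ne\{0\}$ and \eqref{near} holds. Summing condition 2 over $l$ gives $\sum_l\dim K_l<\gamma(w)$. Hence every $(\mathrm C_M)$ holds, and Theorem \ref{main} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rcthm}]
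Condition 1 is necessary by Theorem \ref{main}, so assume it. We represent subspaces by their projection matrices. The $k$-dimensional subspaces of $\R^d$ then form a compact semialgebraic manifold of dimension $k(d-k)$.

\emph{Sufficiency, step 1: averaging over the covariates.} Suppose that conditions 2 and 3 hold at $x^0=(x_1^0,\dots,x_n^0)$. They still hold when the infinite indices are replaced by a large finite number, and we make this replacement. For $0<\epsilon<1$, put $\lambda_i'=(1-\epsilon)\lambda_i<1$. Let $\rho_i^\epsilon(\theta)=\kappa_i^\pm$ if $\pm x_i^{0\top}\theta>\epsilon\|\theta\|_1$, and $\rho_i^\epsilon(\theta)=\lambda_i'$ otherwise.

For small $\epsilon$, conditions 2 and 3 hold with $\rho_i^\epsilon$ in place of $\rho_i$. If not, take violations of the same condition, with the same $k$, along a sequence $\epsilon\to0$. We may take $b$ to be a unit vector orthogonal to $V$, and the minimizers $\theta_g^\epsilon$ to be unit vectors. Along a subsequence, $V$, $b$ and all $\theta_g^\epsilon$ converge. The limits $\theta_g$ lie in the limiting cone, and $\liminf\rho_i^\epsilon(\theta_g^\epsilon)\ge\rho_i(\theta_g)$. This contradicts the strict inequality at the limit. Fix such an $\epsilon$.

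Put $f_i^\pm(\theta)=1\vee(\pm x_i^{0\top}\theta-\epsilon\|\theta\|_1)$. For $\|x_i-x_i^0\|_\infty\le\epsilon$,
\begin{equation}\label{point}
G_i(x_i^\top\theta)\le(1\vee|x_i^\top\theta|)^{-\lambda_i'}\,f_i^+(\theta)^{-(\kappa_i^+-\lambda_i')}f_i^-(\theta)^{-(\kappa_i^--\lambda_i')} .
\end{equation}
Since $\lambda_i'<1$, the integral of the first factor over this cube is at most $C(1\vee\|\theta\|_1)^{-\lambda_i'}$. To see this, integrate first along the coordinate in which $\theta$ has the largest modulus. So the last integral in Lemma \ref{reduce}, integrated over the product of the cubes, is at most a constant times
\begin{equation}\label{averaged}
\int\Delta(U)^{-\nu}\prod_i(1\vee\|\theta_{g(i)}\|_1)^{-\lambda_i'}\,
f_i^+(\theta_{g(i)})^{-(\kappa_i^+-\lambda_i')}f_i^-(\theta_{g(i)})^{-(\kappa_i^--\lambda_i')}\,dw .
\end{equation}
We show below that \eqref{averaged} is finite. The posterior is then proper for almost every design near $x^0$. Countably many such neighborhoods cover the set on which conditions 2 and 3 hold, which gives sufficiency almost everywhere. For binary data all $\lambda_i=0$, so \eqref{point} gives propriety at $x^0$ itself without averaging.

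\emph{Sufficiency, step 2: counting paths.} The functions in \eqref{averaged} are admissible. By Lemma \ref{paths}(b), it suffices to verify every $(\mathrm C_M)$ for the associated cost $\gamma^\epsilon$. Let $w$ be a nonzero path. If $\theta_g(t)\not\equiv0$, let $\omega_g$ be its leading coefficient. Put $J_l=\{g:\deg\theta_g\ge l\}$.

The product of the $k$ largest singular values of $U(t)$ is comparable to its largest absolute minor of size $k$. So each singular value is eventually zero or comparable to an integer power of $t$. Let $k_l$ be the number of these powers with exponent at least $l$. Then $\deg_w\Delta=\sum_{l\ge1}k_l$. Also, $f_i^\pm(\theta_g(t))$ has the same degree as $\theta_g$ whenever $\pm x_i^{0\top}\omega_g>\epsilon\|\omega_g\|_1$. Therefore
\[
\gamma^\epsilon(w)\ge\sum_{l=1}^{\deg w}\gamma_l,\qquad
\gamma_l=\nu k_l+\sum_{g\in J_l}\ \sum_{i:\,g(i)=g}\rho_i^\epsilon(\omega_g).
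\]
Fix $l\le\deg w$, and write $k=k_l$ and $J=J_l$. It remains to find a set $K_l$, from a fixed finite list, that satisfies \eqref{near} and has dimension less than $\gamma_l$. Let $V(t)$ be the span of the $k$ leading right singular vectors of $U(t)$. Each $u_g(t)$ is within $O(t^{l-1})$ of $V(t)$. There are two cases.

Suppose first that $t^{-l}\dist(\beta(t),V(t))\to0$ along some sequence $t\to\infty$. Pass to a subsequence on which $V(t)\to V$. Every $\theta_g(t)$ is then within $o(t^l)$ of $V(t)$, so $\omega_g\in V$ for $g\in J$. Let $K_l$ be the set of vectors for which $\theta_g=0$ for $g\notin J$, while $\beta$ and the $\theta_g$, $g\in J$, lie in a common $k$-dimensional subspace of $\R^d$. Project $\beta(t)$ and $\theta_g(t)$, $g\in J$, onto $V(t)$, and replace the other $\theta_g(t)$ by zero. This moves $w(t)$ by $o(t^l)$ into $K_l$, which proves \eqref{near}. We have $k\ge1$, since otherwise $K_l=\{0\}$ and \eqref{near} contradicts $l\le\deg w$. Condition 2, with $\rho_i^\epsilon$, gives
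\[
\dim K_l\le k(d-k)+k+k|J|<2ak+k(q-|J|)+\sum_{g\in J}\sum_{i:\,g(i)=g}\rho_i^\epsilon(\omega_g)+k|J|=\gamma_l .
\]

Otherwise, $\dist(\beta(t),V(t))\ge t^l/C$ for large $t$. Then every $\theta_g$ has degree at least $l$, so $J$ contains all clusters. Let $b(t)$ be the unit vector along the component of $\beta(t)$ orthogonal to $V(t)$. Each $\theta_g(t)$ is within $O(t^{l-1})$ of $V(t)+[0,\infty)b(t)$. Along a subsequence, $V(t)\to V$ and $b(t)\to b\perp V$. Hence all $\omega_g$ lie in $V+[0,\infty)b$. The set $K_l=\{\rank U\le k\}$ satisfies \eqref{near}, and condition 3 gives
\[
\dim K_l\le p+k(d-k)+qk<\gamma_l .
\]
This proves sufficiency.

\emph{Necessity, step 1: generic covariates.} For each $k$ and each set $J$ of clusters, consider the following manifolds, in which $V$ ranges over the $k$-dimensional subspaces of $\R^d$:
\begin{align*}
\mathcal M_1&=\{(V,\beta,(\theta_g)_{g\in J}):\ \beta\in V,\ \theta_g\in V\setminus\{0\}\},\\
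\mathcal M_2&=\{(V,\beta,(v_g,s_g)_{g\le q}):\ \beta\in\R^p\setminus V,\ (v_g,s_g)\in(V\times\R)\setminus\{0\}\}.
\end{align*}
When nonempty, they have dimensions $k(d-k)+k+k|J|$ and $k(d-k)+p+q(k+1)$. On $\mathcal M_2$ put $\theta_g=v_g+s_g\beta$, which is nonzero.

Consider the functions $x_i^\top\theta_{g(i)}$ with $g(i)\in J$ on $\mathcal M_1$, and all the functions $x_i^\top\theta_{g(i)}$ and $s_g$ on $\mathcal M_2$. Any subfamily is a submersion jointly in the point of the manifold and the covariates. Indeed, the $s_g$ are coordinates, and $x_i^\top\theta_{g(i)}$ can be varied alone through $x_i$. By the parametric transversality theorem (Guillemin and Pollack, 1974, Chapter 2), for almost every design, zero is a regular value of every such subfamily. Fix such a design. At each point of either manifold, those functions that vanish there are then part of a local coordinate system.

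\emph{Necessity, step 2: a violation of $(\mathrm C_1)$.} Suppose that condition 2 fails at $V$. Let $J=\{g:P_g(V)<k\}$, and start at a point of $\mathcal M_1$ whose $\theta_g$ are minimizers. If instead condition 3 fails at $(V,b)$, start at a point of $\mathcal M_2$ with $\beta=b$, all $s_g\ge0$, and minimizing $\theta_g$. In both cases let $\Pi<\infty$ be the sum of the minimum values $P_g$ over the clusters involved.

For each function $x_i^\top\theta_{g(i)}$ that vanishes at the starting point, impose one constraint. Require it to be positive if $\lambda_i=\kappa_i^+$. Failing that, require it to be negative if $\lambda_i=\kappa_i^-$. In the remaining case $\lambda_i=1$, and we require it to stay zero. Let $e$ be the number of these equations. On $\mathcal M_2$, require also that all $s_g>0$. By step 1, the solutions near the starting point form a nonempty submanifold of codimension $e$.

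Attach a vector $w$ to each solution. On $\mathcal M_1$, put $\theta_g=0$ for $g\notin J$, and $u_g=\theta_g-\beta$ for all $g$. On $\mathcal M_2$, put $u_g=v_g/s_g$; this preserves the signs of the predictors and loses at most $q$ dimensions. In both cases the rows of $U$ lie in $V$, and the observations contribute $\Pi-e\ge0$ to the cost of $w$.

Let $\mathcal N$ be the resulting set of pairs $(V,w)$, which we may take to be semialgebraic. Its dimension is at least $k(d-k)+k+k|J|-e$ in the first case, and at least $k(d-k)+p+qk-e$ in the second. In both cases the assumed failure gives
\[
\dim\mathcal N\ge\Pi-e+\nu k .
\]
Choose $k'\le k$ such that the part of $\mathcal N$ with $\rank U=k'$ has full dimension, and project this part to $w$. Since $V$ contains the row space of $U$, the fibers have dimension at most $(k-k')(d-k)$. So the image has dimension at least
\[
\Pi-e+\nu k'+(k-k')(\nu-d+k),
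\]
while each of its vectors has cost $\Pi-e+\nu k'$.

If $k'<k$, the last term is positive because $\nu>d-1$, so the image has positive dimension. If $k'=k$, the image does not contain zero, because either $k\ge1$ or $\beta\notin V$. In either case its nonzero vectors violate $(\mathrm C_1)$. The posterior is therefore improper by Theorem \ref{main}.

\emph{Models with an intercept.} Multiplying each $x_i$ by its own positive constant changes neither conditions 1--3 nor the cost \eqref{cost}. By Theorem \ref{main}, the null set of exceptional designs is invariant under these scalings. By Fubini's theorem, its section on which all first coordinates equal $1$ is also null.
\end{proof}

\begin{proof}[Proof of Theorem \ref{anylink}]
Give each failure the signed predictor $\eta_i$ and each success the signed predictor $-\eta_i$. When $u=0$, the $h$th largest signed predictor is continuous and positive on $\{\|\beta\|=1\}$. So it is at least $2\epsilon\|\beta\|$ for some $\epsilon>0$. Hence, when $\|\beta\|>C\|u\|$, at least $h$ trials have signed predictor at least $\epsilon\|\beta\|$. Each of them contributes a factor of at most $\Pr(|\delta|\ge\epsilon\|\beta\|)$ to the likelihood. By condition 3,
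\[
\int\prod_ip(y_i\mid\eta_i)\,d\beta\le C(1+\|u\|^p).
\]
Under condition 2, $T_j$ has a Wishart prior with $2a_j$ degrees of freedom. The reciprocal of a diagonal entry of $T_j^{-1}$ is then a multiple of a chi-squared variable with $2a_j-d_j+1>p$ degrees of freedom (Muirhead, 1982, Section 3.2). So $\E\|u\|^p<\infty$ under the prior, and $c(y)<\infty$.

Finally, suppose $\E|\delta|^{p/h}<\infty$. Markov's inequality, applied to $h-1$ of the factors, bounds the integrand in condition 3 by $Ct^{p/h-1}\Pr(|\delta|\ge t)$. This is integrable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
A triple $(S^+,S^-,R)$ that violates condition 2 of Theorem \ref{vc} certifies impropriety, and it can be checked by linear programming. So both problems are in coNP.

For hardness we reduce from vertex cover (Karp, 1972). Take a graph on $\{1,\dots,v\}$ and an integer $1\le k\le v$. Introduce variables $s$, $\xi_1,\dots,\xi_{k-1}$ and $\zeta_1,\dots,\zeta_v$, subject to
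\begin{equation}\label{cover}
0\le\zeta_j\le s,\qquad|\xi_l|\le s,\qquad2\zeta_j+2\zeta_{j'}\ge s\quad\text{for each edge }\{j,j'\}.
\end{equation}
A nonzero solution has $s>0$, so the support $A$ of $\zeta$ is a vertex cover. Conversely, for each vertex cover $A$, the solutions with support $A$ form a set of dimension $k+|A|$. This is seen near the point $s=1$, $\xi=0$, $\zeta_j=3/4$ for $j\in A$.

In case 2, let $s$ and $\xi$ be the fixed effects, and let each $\zeta_j$ be a random effect term, so that $\nu_j=2$. Write each linear inequality in \eqref{cover} as $\eta\ge0$, and encode it by one success with predictor $\eta$. A vector that violates \eqref{cover} then has infinite cost.

In case 1, let all $p=k+v$ variables be fixed effects, so that $N=p+1$. Encode each inequality by $p+2$ identical successes, and add for each $j$ two failures whose fixed-effect predictor is $\zeta_j$. A vector with $u\ne0$ costs at least $2p+1>N$. A vector with $u=0$ that violates \eqref{cover} costs at least $p+2>N$.

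In both cases only solutions of \eqref{cover} can violate $(\mathrm C_1)$, and a solution with support $A$ costs $2|A|$. The proof of Theorem \ref{vc} shows that $(\mathrm C_1)$ decides propriety here. So the posterior is improper if and only if $k+|A|\ge2|A|$ for some vertex cover $A$. This happens exactly when the graph has a vertex cover of size at most $k$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Chen, M.-H., Shao, Q.-M. and Xu, D. (2002). Necessary and sufficient conditions on the propriety of posterior distributions for generalized linear mixed models. \emph{Sankhy\=a A} 64, 57--85.

Christmann, A. and Rousseeuw, P. J. (2001). Measuring overlap in binary regression. \emph{Comput. Statist. Data Anal.} 37, 65--75.

Denef, J. and Loeser, F. (1999). Germs of arcs on singular algebraic varieties and motivic integration. \emph{Invent. Math.} 135, 201--232.

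van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

Guillemin, V. and Pollack, A. (1974). \emph{Differential Topology}. Prentice-Hall.

Hironaka, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II. \emph{Ann. of Math.} 79, 109--326.

Hobert, J. P. and Casella, G. (1996). The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. \emph{J. Amer. Statist. Assoc.} 91, 1461--1473.

Jaudon, T. (2026). Real log canonical thresholds and real log canonical thresholds with signs. arXiv:2611.17004.

Karaku\c{s}, O. and Ey\"upo\u{g}lu, C. (2026). Posterior tail indices and the existence of posterior moments in binary regression under separation. arXiv:2612.22195.

Karp, R. M. (1972). Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 85--103. Plenum.

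Michalak, S. E. and Morris, C. N. (2016). Posterior propriety for hierarchical models with log-likelihoods that have norm bounds. \emph{Bayesian Anal.} 11, 545--571.

Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

Musta\c{t}\u{a}, M. (2002). Singularities of pairs via jet schemes. \emph{J. Amer. Math. Soc.} 15, 599--615.

Natarajan, R. and Kass, R. E. (2000). Reference Bayesian methods for generalized linear mixed models. \emph{J. Amer. Statist. Assoc.} 95, 227--237.

Natarajan, R. and McCulloch, C. E. (1995). A note on the existence of the posterior distribution for a class of mixed models for binomial responses. \emph{Biometrika} 82, 639--643.

Rao, Y. and Roy, V. (2023). Necessary and sufficient conditions for posterior propriety for generalized linear mixed models. arXiv:2302.00665.

Tak, H. and Morris, C. N. (2017). Data-dependent posterior propriety of a Bayesian beta-binomial-logit model. \emph{Bayesian Anal.} 12, 533--555.

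Wang, X. and Roy, V. (2018). Convergence analysis of the block Gibbs sampler for Bayesian probit linear mixed models with improper priors. \emph{Electron. J. Stat.} 12, 4412--4439.

Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.

Weinberg, S. (1960). High-energy behavior in quantum field theory. \emph{Phys. Rev.} 118, 838--849.

\endgroup

\end{document}
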